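# Tight Sample Complexity of Realizable $\mathcal H$-Consistent Loss Functions for Learning to Defer

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast realizable $\mathcal H$-consistent surrogate losses learn to defer with linear scores. Mao, Mohri and Zhong (2024) proved that minimizing their losses yields zero deferral loss on realizable distributions. We show that with $m\ge\gamma^{-8}$ examples and margin $\gamma$, the $\ell_2$-regularized minimizers of their logistic, generalized cross-entropy and mean absolute error losses have, when optimally tuned, worst-case expected deferral loss

$$\Theta\left(\frac{\min\{\sqrt{\log m},\ \gamma^{-2}\}}{\gamma^2m}\right).$$

The lower bound uses two classes and a constant expert, and it holds even if the loss and the regularization strength are chosen after seeing the data. In standard classification, the same losses attain the optimal rate $1/(\gamma^2m)$. That rate is also attainable in learning to defer, but only by giving up a constant fraction of the maximum margin, and we determine the entire trade-off. Without a margin assumption, with $n$ classes in dimension $d$, the rate is $\Theta(\frac{nd}{m}\log\frac{m}{nd})$, and no surrogate loss can remove the logarithm.

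## 1 Introduction

A system that can hand an input to an expert must learn which inputs to hand over. Each training example carries both a label and the expert's answer, so data for *learning to defer* (L2D) are expensive. It therefore matters how many examples a training method needs.

L2D systems are usually trained with a surrogate loss. A basic requirement is *realizable $\mathcal H$-consistency*: if some hypothesis in $\mathcal H$ has zero deferral loss, so should every minimizer of the surrogate. Mozannar et al. (2023) gave a loss with this property. Mao, Mohri and Zhong (2024) established it for a whole family, which they call RL2D. Their proof multiplies a perfect hypothesis by a scalar that tends to infinity. On a finite sample, the counterpart of this step is weak regularization, which selects a hypothesis of nearly maximal margin.

However, consistency gives no rate. In standard classification, maximizing the margin is optimal in expectation, so one might hope to strengthen the guarantee for RL2D to an optimal finite-sample bound. We show that this is impossible and identify the best bound that does hold.

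| Assumption | Standard classification, RL2D | L2D, best RL2D learner | L2D, best learner with linear scores |
|---|---|---|---|
| margin $\gamma$ | $O\left(\frac1{\gamma^2m}\right)$ | $\Theta\left(\frac{\min\{\sqrt{\log m},\,\gamma^{-2}\}}{\gamma^2m}\right)$ | $\Theta\left(\frac1{\gamma^2m}\right)$ |
| dimension $d$ | $O\left(\frac{nd}m\right)$ | $\Theta\left(\frac{nd}m\log\frac m{nd}\right)$ | $\Theta\left(\frac{nd}m\log\frac m{nd}\right)$ |

*Table 1: Worst-case expected loss on realizable distributions. The theorems give the parameter ranges.*

In Section 4, we first explain where the rate comes from (Section 4.1). We then give the lower bound (Section 4.2) and a matching upper bound (Section 4.3). For large $m$, the sample cost of RL2D grows as $\gamma^{-4}$, although $\gamma^{-2}$ suffices (Section 4.4). The dimension-dependent bound, which applies to every surrogate loss, is in Section 4.5. In Section 5, we show that neither penalty occurs without deferral. Section 2 reviews earlier work and Section 3 fixes notation.

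## 2 Related work

Bayes-consistent surrogates for L2D were given by Mozannar and Sontag (2020) and Verma and Nalisnick (2022); see Montreuil et al. (2026) for a recent comparison of designs. Realizable $\mathcal H$-consistency is due to Long and Servedio (2013). In L2D it was studied by Mozannar and Sontag (2020), Mozannar et al. (2023) and Mao et al. (2024), and for several experts by Mao et al. (2025). Charusaie et al. (2022) and Mozannar et al. (2023) give finite-sample upper bounds for L2D. We know of no earlier sample lower bound specific to realizable surrogates.

For binary classification, the support vector machine has expected error $O(1/(\gamma^2m))$ (Vapnik and Chervonenkis, 1974). Hanneke and Kontorovich (2026) prove a sharp high-probability bound for it. The *worst* hyperplane with empirical margin $\gamma$ has worst-case error $\Theta(\log(\gamma^2m)/(\gamma^2m))$ (Grønlund et al., 2020; Larsen and Schalburg, 2025). Uniform bounds of this type leave a factor $\log m$ open for L2D, and our result shows that neither end of that range is correct. Two-class L2D contains the problem of learning an intersection of two halfspaces (Mozannar et al., 2023), and our margin lower bound is an instance of it. For algorithms that learn such intersections with a margin, see Gottlieb et al. (2018) and Patel and Vempala (2026).

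The closest work to Section 4.5 is that of Bousquet et al. (2020). Building on Daniely and Shalev-Shwartz (2014), they show that proper learners lose a logarithm on classes with large minimal unrealizable sets. They also show that the full factor $d\log(1/\varepsilon)$ occurs for some specially constructed classes, and that it does not occur for halfspaces. We show that it occurs for ordinary linear scores once deferral is allowed.

Our proofs use several known ideas. Hiding an example (Lemma 8) and holding out blocks of the sample (Lemma 11) follow Bousquet et al. (2020). Lemma 10 is a greedy coreset argument with guessed assignments (Bădoiu et al., 2002; Har-Peled et al., 2007). Gaussian perturbation is from Langford and Shawe-Taylor (2002) and McAllester (2003). Lemma 1 adapts Rosset et al. (2003) and Wei et al. (2019). Appendix D encodes two-colorings by halfspaces, as do Blum and Rivest (1992), and uses sample compression (Littlestone and Warmuth, 1986). The main new ingredients are the construction in Appendix B and the use of a coreset solution as the center of a margin bound.

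## 3 Preliminaries

### 3.1 Learning to defer: problem setup

Inputs $x$ lie in the unit ball of $\mathbb R^d$ and labels $y$ lie in $[n]$, with $n\ge2$. Action $n+1$ means deferral, and its cost $c\in\{0,1\}$ indicates whether the expert is wrong. For an example $z=(x,y,c)$, the actions with zero loss are

$$A(z)=\{y\}\ \text{ if }c=1,\qquad A(z)=\{y,n+1\}\ \text{ if }c=0.$$

A hypothesis is a matrix $W$ with rows $w_1,\dots,w_{n+1}$, and $\|W\|$ is its Frobenius norm. It takes the action $a$ with the largest score $\langle w_a,x\rangle$, breaking ties by smallest index. It *errs* on $z$ if this action is not in $A(z)$. Its expected deferral loss $\mathcal E(W)$ is the probability that it errs.

A *learner* maps an i.i.d. sample $S=(z_1,\dots,z_m)$ to a matrix $W$, possibly at random. Our upper bounds allow any joint distribution of $(x,y,c)$. Our lower bounds use a deterministic expert known to the learner. Throughout, $C$ denotes a sufficiently large absolute constant.

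### 3.2 Realizability and margins

The margin of $W$ on $z$ is

$$\rho(W,z)=\max_{a\in A(z)}\rho_a(W,z),\qquad \rho_a(W,z)=\min_{a'\notin A(z)}\langle w_a-w_{a'},x\rangle .$$

The hypothesis is correct if $\rho>0$ and errs if $\rho<0$. Each $\rho_a$ is concave in $W$, but $\rho$ need not be. Both are positively homogeneous, and $\rho$ and each $\rho_a$ satisfy

$$|\rho(W,z)-\rho(V,z)|\le\sqrt2\,\|(W-V)x\|\le\sqrt2\,\|W-V\|.\tag{1}$$

**Definition (realizability).** A distribution is *realizable* if some $W^*$ has positive margin almost surely. It is *$K$-realizable* if some $W^*$ with $\|W^*\|^2\le K$ has margin at least $1$ almost surely. Thus $K=1/\gamma^2$.

For a sample from a realizable distribution, let

$$K_S=\min\{\|W\|^2:\rho(W,z)\ge1\text{ for all }z\in S\}.$$

**Definition (margin maximality).** A matrix $W$ is *$\eta$-maximal* if a positive multiple of it has margin at least $1$ on $S$ and squared norm at most $(1+\eta)K_S$. We call that multiple *normalized*. We call $W$ *near-maximal* if it is $\eta$-maximal with $\eta=1/(32K_S)$.

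### 3.3 Existing surrogate losses

Let $u$ be the softmax of $Wx$, and write $u(A)=\sum_{a\in A}u_a$. For costs in $\{0,1\}$, the RL2D losses listed by Mao et al. (2024, Table 1) are

$$\mathsf L_q(W,z)=\Psi_q\big(u(A(z))\big),\qquad \Psi_q(t)=\int_t^1 s^{q-1}\,ds,\qquad q\in[0,1].$$

The case $q=0$ is the logistic loss of Mozannar et al. (2023), up to a constant factor. The cases $0<q<1$ and $q=1$ are the generalized cross-entropy and the mean absolute error.

We have $1-t\le\Psi_q(t)\le(1-t)/t$. For $t=u(A(z))$, the ratio $(1-t)/t$ lies between $e^{-\rho}/2$ and $ne^{-\rho}$. Hence

$$\tfrac13\min\{1,e^{-\rho(W,z)}\}\le\mathsf L_q(W,z)\le ne^{-\rho(W,z)}.\tag{2}$$

On realizable data these losses have infimum zero and never attain it, so we add the usual regularizer.

**Definition (RL2D learner).** An *RL2D learner* chooses $q\in[0,1]$ and $\lambda>0$ as arbitrary functions of the sample, and returns any global minimizer of

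$$\frac1m\sum_{i=1}^m\mathsf L_q(W,z_i)+\lambda\|W\|^2.\tag{3}$$

**Lemma 1.** For every $\eta>0$ there is $\lambda_0>0$, depending only on $n,m,K_S$ and $\eta$, such that for all $q\in[0,1]$ and $\lambda\le\lambda_0$, every minimizer of (3) is $\eta$-maximal.

The proof is in Appendix A. Consequently, every upper bound below for near-maximal hypotheses applies to all the losses $\mathsf L_q$ with small $\lambda$.

## 4 Tight finite-sample bounds

We write
$$\Lambda=\min\{\sqrt{\log m},\,K\}.$$

### 4.1 Derivation of the rate

This subsection gives intuition only. An example with two correct actions can force some weight to have magnitude about $\kappa$ while leaving its sign free. This creates one free bit and costs about $\kappa^2$ in squared norm. The learner could instead satisfy all such examples by enlarging a shared component by a factor $1+\kappa$, which costs about $\kappa K$. So a norm minimizer can be forced to choose about $K/\kappa$ free bits.

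A block of $b=1/\kappa^2$ bits has norm about one, which is enough to change a prediction. We arrange that every setting of a block causes an error, except for settings near one hidden codeword. The sample cannot identify that codeword if $b\lesssim\log m$, and a wrong guess costs about $b/m$. Having at least one full block requires $\kappa\gtrsim1/K$. The best choice is $1/\kappa\approx\Lambda$, for a total loss of about $K\Lambda/m$.

### 4.2 Lower bounds

**Theorem 2.** Let $n=2$ and let the expert always predict label $1$. Assume $K\ge4$, $m\ge K^4$ and $d\ge K\Lambda$.

(a) For every RL2D learner, there is a $K$-realizable distribution on which
$$\mathbb E\,\mathcal E(W)\ge\frac{K\Lambda}{Cm}.$$

(b) Let $\eta\in[0,1]$. For every learner whose output is always $\eta$-maximal, there is a $K$-realizable distribution on which
$$\mathbb E\,\mathcal E(W)\ge\frac{K\min\{\Lambda,1/\eta\}}{Cm}.$$

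The proof, in Appendix B, first shows that every hypothesis of nearly maximal margin is close to one of the sign patterns described above. For small $\lambda$, the minimizer of (3) is such a hypothesis in an averaged sense. For larger $\lambda$, it underfits a separate pair of examples. One family of distributions handles both cases, which is why tuning does not help. Nor does the choice among minimizers.

### 4.3 Upper bounds

**Theorem 3.** Assume $K\ge4$ and $m\ge\max\{n,3\}$, with $d$ arbitrary. For any $K$-realizable distribution, with probability at least $1-\delta$, every near-maximal $W$ satisfies
$$\mathcal E(W)\le C\,\frac{K\Lambda+\log(1/\delta)}m.$$

The proof, in Appendix C, approximates $W$ by a matrix $V$ built from $t$ greedily chosen examples and $t$ guessed bits. The greedy choice is stable under deleting other examples, so $V$ contributes $O(t)/m$ to the bound, with no logarithm. The remainder $W-V$ has squared norm $O(K^2/t)$, and a uniform margin bound charges $O((K^2/t)\log m)/m$ for it. Balancing gives $K\sqrt{\log m}/m$. When $t$ reaches order $K^2$, the remainder is too small to matter.

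Stopping the same procedure early gives a better learner.

**Theorem 4.** For every $\eta\in(0,1]$ there is a learner with $\eta$-maximal output such that, for any $K\ge4$ and any $K$-realizable distribution, with probability at least $1-\delta$,
$$\mathcal E(W)\le C\,\frac{K/\eta+\log(1/\delta)}m.$$

This learner uses exhaustive search, and we make no claim about its running time.

### 4.4 Minimax rates

**Corollary 5.** Let $n=2$, $K\ge4$, $m\ge K^4$, $d\ge K\Lambda$ and $\eta\in[0,1]$. The smallest worst-case expected deferral loss over $K$-realizable distributions is

- $\Theta(K\Lambda/m)$ among RL2D learners;
- $\Theta\big(\frac Km\min\{1/\eta,\sqrt{\log m},K\}\big)$ among learners with $\eta$-maximal output;
- $\Theta(K/m)$ among all learners.

The upper bounds follow from Lemma 1 and Theorems 3 and 4 by integrating over $\delta$. The lower bounds are Theorem 2 and the classical bound recalled in Appendix B.1.

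For $\log m\ge\gamma^{-4}$, the first rate is $\Theta(1/(\gamma^4m))$ and the last is $\Theta(1/(\gamma^2m))$. The middle rate shows that demanding a larger margin makes the best possible guarantee worse.

### 4.5 Arbitrary surrogate losses

Minimizing any surrogate over linear scores, with any regularizer and any algorithm, is a learner in our sense. The next lower bound therefore covers all such methods.

**Theorem 6.** Assume $n\ge2$, $d\ge6$ and $m\ge10^7nd$. There is a deterministic expert such that every learner has, on some realizable distribution,
$$\mathbb E\,\mathcal E(W)\ge\frac{nd}{Cm}\log\frac m{nd}.$$
Conversely, for any realizable distribution, with probability at least $1-\delta$, every near-maximal $W$ satisfies
$$\mathcal E(W)\le\frac Cm\Big(nd\log\frac m{nd}+\log\frac1\delta\Big).$$

The proof, in Appendix D, embeds $\Omega(nd)$ odd cycles, each of which a correct hypothesis would have to two-color. Thus, without a margin assumption, the RL2D losses are optimal among all surrogates up to a constant factor.

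## 5 Relationship with standard classification

When $c\equiv1$, each example has one correct action and $\mathsf L_q$ is an ordinary classification loss. The margin constraints are then convex, and both extra factors disappear.

**Proposition 7.** Suppose that $c=1$ almost surely and that the distribution is realizable. Every learner with near-maximal output satisfies $\mathbb E\,\mathcal E(W)\le(n+1)d/(m+1)$. If the distribution is $K$-realizable, it also satisfies $\mathbb E\,\mathcal E(W)\le4K/(m+1)$.

This is the classical leave-one-out argument, included in Appendix E for comparison. Mao et al. (2024, Section 5) observed that consistency notions relate differently in L2D and in classification. Our results show a further difference: the same loss can be realizable $\mathcal H$-consistent in both settings and still learn at different rates.

## 6 Conclusion

We determined the finite-sample rates behind the realizable $\mathcal H$-consistency of the RL2D losses with linear scores. In terms of the dimension, no surrogate does better. In terms of the margin, these losses miss the optimal rate by a factor of order $\min\{\sqrt{\log m},\gamma^{-2}\}$, whatever the regularization strength. These are worst-case statements with unoptimized constants, and they do not predict the size of the effect on a given dataset.

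## Appendix A. Proof of Lemma 1

By homogeneity and the definition of $K_S$, every $W$ satisfies

$$\min_{z\in S}\rho(W,z)\le\|W\|/\sqrt{K_S}.\tag{4}$$

Let $W$ minimize (3), and denote the two sides of (4) by $\mu\le r$. Let $\widehat L$ be the average loss of $W$, and let $\widehat W$ attain $K_S$. Comparing $W$ with $r\widehat W$ and with $\lambda^{-1/3}\widehat W$, and using (2), gives

$$\frac{e^{-r}}{3m}\le\frac{\min\{1,e^{-\mu}\}}{3m}\le\widehat L\le\min\{ne^{-r},\ (n+K_S)\lambda^{1/3}\}.$$

Hence $r\to\infty$ as $\lambda\to0$, at a rate depending only on $n,m,K_S$. Once $r>\log(3mn)$, the same inequalities give $\mu\ge r-\log(3mn)$. So $W/\mu$ has margin at least $1$ on $S$, and its squared norm $K_Sr^2/\mu^2$ tends to $K_S$. ∎

## Appendix B. Proof of the lower bounds (Theorem 2)

### B.1 Auxiliary results

We first recall the classical bound $K/(16m)$, which holds for every learner. Take $\lfloor K\rfloor$ basis vectors and label them independently and uniformly in $\{1,2\}$. Give mass $1/m$ to all but one of them, and the remaining mass to the last. Every labeling is $K$-realizable.

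A point of mass $1/m$ is unseen with probability at least $1/4$. The learner then errs on it with probability at least $1/2$, because the correct sets $\{1,3\}$ and $\{2\}$ are disjoint. The expected loss is thus at least $(\lfloor K\rfloor-1)/(8m)\ge K/(16m)$.

The stronger bounds use the following setup. Let $M\ge2500$ and $p=(\log M)/(4m)$. Take $kM$ distinct *candidate* examples $z_{j,v}$, for $j\in[k]$ and $v\in[M]$. Let $\nu$ be a finitely supported measure on other examples, of total mass $1-k(M-1)p\ge0$. For $\theta\in[M]^k$, let $D_\theta$ consist of $\nu$ together with mass $p$ on each $z_{j,v}$ with $v\ne\theta_j$. Define

$$T(W)=\nu(\{z:W\text{ errs on }z\})+p\,\big|\{j:W\text{ errs on }z_{j,v}\text{ for some }v\}\big|.$$

**Lemma 8.** Suppose that under every $D_\theta$, a learner's output satisfies $T(W)\ge kp/2$ with probability at least $1/2$. Then $\mathbb E\,\mathcal E(W)\ge kp/8$ under some $D_\theta$.

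*Proof.* Draw $\theta$ uniformly. Let $v_j$ be the first $v$ for which $W$ errs on $z_{j,v}$, if there is one. Then
$$\mathcal E(W)\ge T(W)-p\,|\{j:v_j=\theta_j\}|.$$

Let $U_j$ be the set of $v$ for which $z_{j,v}$ is unseen. The sample has the same probability under all $\theta\in\prod_jU_j$, and probability zero under the others. So, given the sample and the output, $\theta_j$ is uniform on $U_j$. Hence $\Pr(v_j=\theta_j)\le\mathbb E[1/|U_j|]$.

Given $\theta$, the variable $|U_j|-1$ is a sum of indicators with mean
$$\mu=(M-1)(1-p)^m\ge(M-1)e^{-2pm}=(M-1)/\sqrt M\ge48.$$
Its variance is at most $\mu$, since $(1-2p)^m\le(1-p)^{2m}$. Chebyshev's inequality gives $\mathbb E[1/|U_j|]\le4/\mu+2/\mu\le1/8$. Therefore $\mathbb E\,\mathcal E(W)\ge kp/4-kp/8$. ∎

### B.2 The construction

Let $n=2$ and let the expert predict $1$. Label $1$ then has $A(z)=\{1,3\}$ and label $2$ has $A(z)=\{2\}$. Put
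$$\phi=\frac{w_1+w_3}2-w_2,\qquad\psi=\frac{w_1-w_3}2.$$
The margin is $\langle\phi,x\rangle+|\langle\psi,x\rangle|$ for label $1$, and the negative of this for label $2$. If the rows of $W'$ sum to zero, they are $\phi'/3+\psi'$, $-2\phi'/3$ and $\phi'/3-\psi'$. For every $W$, we then have

$$\langle W',W\rangle=\tfrac23\langle\phi',\phi\rangle+2\langle\psi',\psi\rangle.\tag{5}$$

Fix integers $k\ge1$ and $b\ge2048$, and set
$$\kappa=16/\sqrt b<1/2,\qquad R^2=12\kappa kb=192k\sqrt b.$$
The *main coordinates* are $e_0$ and $e_{ji}$, for $j\in[k]$ and $i\in[b]$. We call $j$ the block. For $\omega=(\omega_1,\dots,\omega_k)\in(\{\pm1\}^b)^k$, let $W_\omega$ be the matrix whose rows sum to zero and for which
$$\phi=Re_0+3\kappa\sum_{j,i}e_{ji},\qquad\psi=\kappa\sum_{j,i}\omega_{ji}e_{ji}.$$
By (5), all these matrices have the same squared norm,

$$K_*=\tfrac23R^2+2048k\le R^2-10.\tag{6}$$

We use three kinds of examples, all with $\|x\|\le1$.

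- The *anchor* is $x=-e_0/R$, with label $2$.
- The *switch* $(j,i)$ is $x=(1-2\kappa)e_0/R+e_{ji}/2$, with label $1$.
- The *test* $(j,v,\ell)$, for $v\in\{\pm1\}^b$ and $\ell\in\{5,7\}$, has label $2$ and
$$x=-\Big(\ell+\frac{24}b\sum_iv_i\Big)\frac{e_0}R+\frac1{2\sqrt b}\sum_iv_ie_{ji}.$$

Every $W_\omega$ has margin exactly $1$ on the anchor and on all switches. Its margin on the test $(j,v,\ell)$ is

$$\ell-8|\langle\omega_j,v\rangle|/b.\tag{7}$$

Let $\mathcal C\subseteq\{\pm1\}^b$ be a maximal set whose distinct members satisfy $|\langle v,v'\rangle|\le b/2$, and put $M=|\mathcal C|$. By Hoeffding's inequality, each member excludes at most a fraction $2e^{-b/8}$ of the cube. Thus $M\ge e^{b/8}/2\ge e^{b/9}$.

We keep only two types of tests. The *candidates* are the tests $(j,v,5)$ with $v\in\mathcal C$. The *guards* are the tests $(j,v,7)$ for which $|\langle v,v'\rangle|<3b/4$ for all $v'\in\mathcal C$. Equation (7) gives two facts.

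**(F1)** If $\theta\in\mathcal C^k$, then $W_\theta$ has margin at least $1$ on all guards, and on all candidates other than the $(j,\theta_j,5)$.

**(F2)** For every $\omega$ and $j$, the matrix $W_\omega$ has margin at most $-1$ on some candidate or guard of block $j$. Indeed, either some $v\in\mathcal C$ has $|\langle\omega_j,v\rangle|\ge3b/4$, or $(j,\omega_j,7)$ is a guard.

### B.3 Hypotheses of nearly maximal margin

**Lemma 9.** Let $0\le\xi\le10^{-4}/\sqrt b$, and let $W$ be supported on the main coordinates with $\|W\|^2\le K_*+\xi R^2$. Suppose that its margin on the anchor and its average margin on the switches are both at least $1-\xi$. Then $W$ errs on a candidate or guard in at least $k/2$ blocks.

*Proof.* Let $\phi,\psi$ belong to $W$, and put $a=\phi_0/R-1$. The anchor condition says $|\psi_0|/R\le a+\xi$, so in particular $a+\xi\ge0$. The margin on switch $(j,i)$ is therefore at most
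$$(1-2\kappa)\frac{\phi_0+|\psi_0|}R+\frac{\phi_{ji}+|\psi_{ji}|}2\le1+2(a+\xi)+\frac{\phi_{ji}+|\psi_{ji}|-4\kappa}2.$$
Averaging over the switches gives
$$\frac1{kb}\sum_{j,i}\big(\phi_{ji}+|\psi_{ji}|-4\kappa\big)\ge-4a-6\xi.$$

Choose signs $\omega_{ji}$ with $\omega_{ji}\psi_{ji}=|\psi_{ji}|$, and let $G=W-W_\omega$. By (5) and $2\kappa kb=R^2/6$,
$$\langle W_\omega,G\rangle=\tfrac23R^2a+2\kappa\sum_{j,i}\big(\phi_{ji}+|\psi_{ji}|-4\kappa\big)\ge-\xi R^2.$$
Hence
$$\|G\|^2=\|W\|^2-K_*-2\langle W_\omega,G\rangle\le3\xi R^2\le0.06\,k.$$

Let $G_j$ consist of the columns of $G$ in block $j$. At least $k/2$ blocks have $\|G_j\|\le0.35$. Also $\|Ge_0\|/R\le\sqrt{3\xi}\le0.003$. For a test $x$ in such a block,
$$\|Gx\|\le31\cdot0.003+0.35/2<0.3.$$
By (1) and (F2), $W$ has negative margin on a candidate or guard of that block. ∎

### B.4 The distributions

Let $\Lambda'=\Lambda$ in part (a), and $\Lambda'=\min\{\Lambda,1/\eta\}$ in part (b). If $\Lambda'$ is below a fixed absolute constant, the classical bound of B.1 proves the theorem. We may therefore assume that $\Lambda'$, and hence $m$, exceeds any absolute constant needed below. Set
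$$b=\lfloor10^{-8}\Lambda'^2\rfloor,\qquad k=\Big\lfloor\frac K{192\sqrt b}\Big\rfloor,\qquad p=\frac{\log M}{4m},\qquad\varepsilon=m^{-2/3}.$$
Since $\Lambda'\le K\le m^{1/4}$ and $\Lambda'\le\sqrt{\log m}$, we have

$$k\ge\frac K{384\sqrt b},\qquad R^2\le K,\qquad kb\le m^{1/4}\sqrt{\log m},\qquad k2^bp\le\varepsilon.\tag{8}$$

Add two *auxiliary coordinates* $e',e''$. The total number of coordinates is $kb+3\le K\Lambda\le d$, and any unused ones count as auxiliary. Define two more examples:

- $z'$ has input $e'$ and label $2$;
- $z''$ has input $(e'+e'')/2$ and label $1$.

The columns $We'=(0,1,0)$ and $We''=(3,0,0)$ give both examples margin $1$, with total squared norm $10$.

The measure $\nu$ gives mass $p$ to each guard, $1/(4kb)$ to each switch, $1/4$ to $z'$ and $\varepsilon$ to $z''$. Its remaining mass, which is at least $1/4$ by (8), goes to the anchor. This defines $D_\theta$ for $\theta\in\mathcal C^k$ as in B.1. By (F1), (6) and (8), each $D_\theta$ is $K$-realizable.

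Call a sample *typical* if the anchor, each switch and $z'$ occur with at least half their expected frequency, and $z''$ occurs with frequency at most $2\varepsilon$. Each of these $kb+3$ expected counts is at least $m^{1/3}$. By Chernoff bounds, the sample is typical with probability at least $1/2$.

We show below that $T(W)\ge kp/2$ on every typical sample. Lemma 8 and (8) then give the theorem, since
$$\mathbb E\,\mathcal E(W)\ge\frac{k\log M}{32m}\ge\frac{kb}{288m}\ge\frac{K\Lambda'}{Cm}.$$

Write $W=(W^{\rm main},W^{\rm aux})$ according to the two groups of columns. Each example uses only one group. So both the problem defining $K_S$ and the objective (3) split into two independent problems.

### B.5 Part (b)

Normalize $W$. We have $K_S=K^{\rm main}+K^{\rm aux}$ with $K^{\rm main}\le K_*$ and $K^{\rm aux}\le10$. Since $\|W^{\rm aux}\|^2\ge K^{\rm aux}$, equation (6) gives
$$\|W^{\rm main}\|^2\le K^{\rm main}+\eta K_S\le K_*+\eta R^2.$$
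The anchor and all switches occur in the sample, so their margins are at least $1$. Moreover, $\eta\le1/\Lambda'\le10^{-4}/\sqrt b$. Lemma 9 with $\xi=\eta$ gives $T(W)\ge kp/2$. ∎

### B.6 Part (a)

**Case I: $\lambda<5\varepsilon$.** Let $\widehat L$ be the contribution of the main examples to the average loss in (3), and put $r=\|W^{\rm main}\|/\sqrt{K_*}$. Compare $W^{\rm main}$ with $rW_\theta$ and with $(\log m)W_\theta$. By (2) and (F1),

$$\widehat L\le2e^{-r},\qquad\widehat L\le\frac2m+5\varepsilon K\log^2m\le m^{-1/3}.\tag{9}$$

If the anchor or a switch had non-positive margin, it would contribute at least $1/(24kb)$ to $\widehat L$. By (8), this exceeds $m^{-1/3}$, so all these margins are positive. Let $\rho_0$ be the anchor's margin and $\bar\rho$ the average margin of the switches. Then (2) and Jensen's inequality give

$$e^{-\rho_0}\le24\widehat L,\qquad e^{-\bar\rho}\le24\widehat L.\tag{10}$$

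By (1) and (6), $\rho_0\le\sqrt2\,\|W^{\rm main}\|/R\le\sqrt2\,r$. Combining (10) with the second bound in (9) gives $\sqrt2\,r\ge\frac13\log m-\log24$, and so $r\ge\frac15\log m$. Combining (10) with the first bound gives $\rho_0,\bar\rho\ge r-\log48$.

Thus $W^{\rm main}/r$ has squared norm $K_*$ and satisfies the margin conditions of Lemma 9 with $\xi=20/\log m$. This value is admissible, because $20/\log m\le1/\sqrt{\log m}\le10^{-4}/\sqrt b$. Hence $T(W)\ge kp/2$.

**Case II: $\lambda\ge5\varepsilon$.** We show that $W$ errs on $z''$, which gives $T(W)\ge\varepsilon\ge kp$.

Put $s'=We'$ and $s''=We''$. Let $\pi'\ge1/8$ and $\pi''\le2\varepsilon$ be the frequencies of $z'$ and $z''$. Let $g'$ and $g''$ be the negative gradients of their losses with respect to the score vector. For a correct set $A$, such a gradient has entries
$$u(A)^{q-1}u_a\big(1_{a\in A}-u(A)\big)\in[-1,1].$$
In particular, with $u$ the softmax of $s'$, we have $g'_1,g'_3\le0$ and
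$$\|g'\|_\infty=g'_2=u_2^q(1-u_2)\ge u_2(1-u_2).$$

Stationarity of (3) gives
$$2\lambda s'=\pi'g'+\tfrac12\pi''g'',\qquad2\lambda s''=\tfrac12\pi''g''.$$
The score vector of $z''$ is therefore a positive multiple of $\pi'g'+\pi''g''$.

Suppose that $W$ is correct on $z''$. Then entry $1$ or $3$ of this vector is at least entry $2$, so $\pi'g'_2\le2\pi''\le4\varepsilon$. It follows that $2\lambda\|s'\|_\infty\le5\varepsilon$, and hence $\|s'\|_\infty\le1/2$. This places $u_2$ in $[\frac1{1+2e},\frac e{2+e}]$, where $u_2(1-u_2)\ge1/8$. Thus $1/64\le\pi'g'_2\le4\varepsilon$, which is false for large $m$. ∎

## Appendix C. Proof of the upper bounds (Theorems 3 and 4)

### C.1 Auxiliary lemmas

If $V$ is the point of least norm in a closed convex set containing $U$, then $\langle V,U-V\rangle\ge0$. Equivalently,

$$\|U-V\|^2\le\|U\|^2-\|V\|^2.\tag{11}$$

For a string $\sigma\in\{0,1\}^t$, define a matrix $V_\sigma(S)$ as follows. Start with $V_0=0$ and no constraints. For $j=1,\dots,t$:

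1. Select the first example $z=(x,y,c)$ of $S$ that minimizes $\rho(V_{j-1},z)$.
2. Put $a=n+1$ if $\sigma_j=1$ and $c=0$, and put $a=y$ otherwise. Add the convex constraint $\rho_a(\cdot,z)\ge1$.
3. Let $V_j$ be the matrix of least norm satisfying all constraints so far, or $0$ if there is none.

Set $V_\sigma(S)=V_t$. Deleting examples that were never selected does not change the run. Write $\mu_j=\min_{z\in S}\rho(V_j,z)$.

**Lemma 10.** Let $W$ have margin at least $1$ on $S$. There is an infinite bit sequence whose iterates satisfy
$$\|W-V_j\|^2\le\|W\|^2-\|V_j\|^2,\qquad\|V_{j+1}\|^2\ge\|V_j\|^2+\tfrac12(1-\mu_j)_+^2$$
for all $j\ge0$, and $K_S-\|V_j\|^2\le8K_S^2/j$ for all $j\ge1$.

*Proof.* Choose each bit so that $W$ satisfies the new constraint. The first claim is then (11). The constraint added at step $j+1$ has value at most $\mu_j$ at $V_j$ and at least $1$ at $V_{j+1}$. So (1) and (11) give the second claim.

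Let $\Delta_j=K_S-\|V_j\|^2$, which is non-increasing in $j$. If $\Delta_j>0$, then (4) gives
$$\mu_j\le\sqrt{1-\Delta_j/K_S}\le1-\Delta_j/(2K_S).$$
Hence $\Delta_{j+1}\le\Delta_j-\Delta_j^2/(8K_S^2)$. While $\Delta_{j+1}>0$, this implies $1/\Delta_{j+1}\ge1/\Delta_j+1/(8K_S^2)$, and the last claim follows. ∎

**Lemma 11.** Let $1\le t\le m/2$ and $\beta=\log(4\cdot8^t/\delta)$. With probability at least $1-\delta$, the following hold for every $V=V_\sigma(S)$ with $|\sigma|\le t$.

(a) If $V$ has margin greater than $1/2$ on $S$, then $\Pr_z(\rho(V,z)\le1/2)\le4\beta/m$.

(b) Every $W$ with margin at least $1$ on $S$ satisfies
$$\mathcal E(W)\le\frac{16}m\Big(\frac12+16\|W-V\|^2\log\big(4(n+1)m\big)+\beta\Big).$$

*Proof.* Fix $2t$ disjoint groups of $\lfloor m/(2t)\rfloor$ indices. A run selects examples from at most $t$ groups. So there is a union $I$ of $t$ groups with $V_\sigma(S)=V_\sigma(S_{-I})$, where $S_{-I}$ omits the indices in $I$. Note that $|I|\ge m/4$.

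There are at most $2\cdot8^t$ pairs $(\sigma,I)$. It therefore suffices to fix a pair, set $V=V_\sigma(S_{-I})$, and show that each claim fails with probability at most $e^{-\beta}$. This $V$ is independent of the examples in $I$, and we condition on it.

For (a), suppose that $\Pr_z(\rho(V,z)\le1/2)>4\beta/m$. The probability that no example in $I$ falls in this event is at most $e^{-\beta}$.

For (b), let $f(U,z)=1\{\rho(U,z)\le1/2\}$ and $\bar f(U)=\mathbb E_zf(U,z)$. Since $1-e^{-1}\ge1/2$, every fixed $U$ satisfies
$$\mathbb E\exp\Big(\tfrac{|I|}2\bar f(U)-\sum_{i\in I}f(U,z_i)\Big)\le1.$$
Let $P$ be the Gaussian distribution centered at $V$ with independent entries of variance $\tau^2=1/(32\log(4(n+1)m))$. Average the last inequality over $U\sim P$, then apply Markov's inequality and the Donsker–Varadhan inequality. With probability at least $1-e^{-\beta}$, every distribution $Q$ satisfies

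$$\tfrac{|I|}2\,\mathbb E_Q\bar f(U)\le\mathbb E_Q\sum_{i\in I}f(U,z_i)+\mathrm{KL}(Q\|P)+\beta.\tag{12}$$

Take $Q$ to be the same Gaussian centered at $W$, so that $\mathrm{KL}(Q\|P)=\|W-V\|^2/(2\tau^2)$. For any $z$, the probability that some score moves by at least $1/4$ is at most $2(n+1)e^{-1/(32\tau^2)}=1/(2m)$. Outside this event, the margin moves by less than $1/2$. So the expected sum in (12) is at most $1/2$, and $\mathbb E_Q\bar f(U)\ge\mathcal E(W)/2$. Substituting proves (b). ∎

### C.2 Proof of Theorem 3

Let $t=\lceil256K\Lambda\rceil$. If $t>m/2$, the claimed bound exceeds $1$. Otherwise, assume the event of Lemma 11. Normalize $W$, so that $\|W\|^2\le K_S+1/32$. Since $K_S\le K$ and $\Lambda\le K$, Lemma 10 gives $V=V_\sigma(S)$ with $|\sigma|=t$ and
$$\|W-V\|^2\le\frac1{32}+\frac{8K^2}t\le\frac K{16\Lambda}.$$

**Case I: $\Lambda=\sqrt{\log m}$.** Since $n\le m$, we have $\|W-V\|^2\log(4(n+1)m)=O(K\Lambda)$. The claim follows from Lemma 11(b).

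**Case II: $\Lambda=K$.** Here $\|W-V\|\le1/4$, so by (1) the margins of $W$ and $V$ differ everywhere by less than $1/2$. Thus $V$ has margin greater than $1/2$ on $S$, and $\rho(V,z)\le1/2$ whenever $W$ errs on $z$. The claim follows from Lemma 11(a). ∎

### C.3 Proof of Theorem 4

The learner lists the strings $\sigma$ by increasing length. It returns the first $V_\sigma(S)$ with squared norm at most $K_S$ and margin at least $1-\eta/4$ on $S$. This output is $\eta$-maximal, because $(1-\eta/4)^{-2}\le1+\eta$.

To bound the length of the string, let $t=\lceil16K/\eta\rceil$ and apply Lemma 10 to a matrix attaining $K_S$. All iterates have squared norm at most $K_S$, so
$$\sum_{j=t}^{2t-1}\tfrac12(1-\mu_j)_+^2\le K_S-\|V_t\|^2\le\frac{8K^2}t.$$
Some $j<2t$ therefore has $1-\mu_j\le4K/t\le\eta/4$, and the search stops before length $2t$. If $2t\le m/2$, Lemma 11(a) with $2t$ in place of $t$ gives the bound. Otherwise the bound exceeds $1$. ∎

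## Appendix D. Proof of Theorem 6

**Lower bound.** We use $k=\lfloor n/2\rfloor\lfloor(d-3)/3\rfloor\ge nd/24$ blocks $(l,i)$, where $1\le l\le\lfloor n/2\rfloor$ and $1\le i\le\lfloor(d-3)/3\rfloor$.

A point $\zeta\in\mathbb R^2$ of block $(l,i)$ is represented by the input with $(1,l,l^2)$ in the first three coordinates, $(1,\zeta)$ in the $i$-th subsequent triple, and zeros elsewhere. All inputs are scaled by a common factor to fit in the unit ball. On block $(l,i)$, the expert predicts $2l-1$.

Let $M=2r+1$ be the largest odd integer at most $\sqrt{m/k}$. Then $M\ge2500$. Let $\zeta_v$, for $v\in\mathbb Z_M$, be the consecutive vertices of a regular $M$-gon on the unit circle. In each block:

- the candidates are the vertices $\zeta_v$, with label $2l-1$ and correct set $\{2l-1,n+1\}$;
- the guards are the midpoints $(\zeta_v+\zeta_{v+r})/2$, with label $2l$ and correct set $\{2l\}$.

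The measure $\nu$ gives mass $p=(\log M)/(4m)$ to each guard and puts its remaining mass on one fixed guard. This is possible because $2kMp\le1$.

*Every $W$ errs in every block.* Suppose that $W$ is correct on all vertices of a block. Its actions then two-color the odd cycle $0,r,2r,\dots$ in $\mathbb Z_M$. So some $\zeta_v$ and $\zeta_{v+r}$ receive the same action. Decision regions of linear scores are convex, so their midpoint receives that action too, which is an error. Hence $T(W)\ge kp$ for every $W$.

*Every $D_\theta$ is realizable.* Deleting one vertex leaves two arcs of $r$ consecutive vertices. The vertices of an arc have inner product at least $\cos(\pi(r-1)/M)$ with the unit vector at its center. All guards have the smaller norm $\cos(\pi r/M)$. So each block has affine functions $f^{l,i}_1$ and $f^{l,i}_2$ that are positive on the first and second arc respectively, and negative on all guards.

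At a point $\zeta$ of block $(l',i)$, assign the scores
$$s_{n+1}=0,\qquad s_{2l}=-f_2^{l,i}(\zeta)-B(l-l')^2,\qquad s_{2l-1}=s_{2l}+f_1^{l,i}(\zeta).$$
If $n$ is odd, set $s_n=-B$. These scores are linear in the input. For large $B$, only the actions $2l'-1$, $2l'$ and $n+1$ compete on block $(l',i)$. The margin is then $\max\{f_1^{l',i},f_2^{l',i}\}>0$ on the remaining vertices and $-\max\{f_1^{l',i},f_2^{l',i}\}>0$ on the guards.

Lemma 8 now gives expected loss at least $k\log M/(32m)\ge\frac{nd}{Cm}\log\frac m{nd}$.

**Upper bound.** Put $N=(n+1)d$ and normalize $W$. For each $i$, choose $a_i\in A(z_i)$ with $\rho_{a_i}(W,z_i)\ge1$. Let $V$ be the point of least norm in the polyhedron defined by these constraints. Then $\|V\|^2\ge K_S$, so (11) gives $\|W-V\|^2\le1/32$. By (1), $\mathcal E(W)\le\Pr_z(\rho(V,z)<1)$.

By the optimality conditions and Carathéodory's theorem, $V$ is a non-negative combination of the normals of at most $N$ active linear constraints. So $V$ is also the point of least norm for the constraints of at most $N$ examples. It is therefore determined by at most $N$ indices and one bit per index.

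There are at most $(2em/N)^N$ such descriptions. Each fixed description yields a matrix independent of the other examples, of which there are at least $m/2$. Since $V$ has margin at least $1$ on all of them, a union bound gives, with probability at least $1-\delta$,
$$\Pr_z(\rho(V,z)<1)\le\frac2m\Big(N\log\frac{2em}N+\log\frac1\delta\Big).\qquad∎$$

## Appendix E. Proof of Proposition 7

When $c\equiv1$, the constraints defining $K_S$ are linear, so their solution $\widehat W(S)$ of least norm is unique. By (11), a normalized near-maximal $W$ is within squared distance $1/32$ of it. By (1), it suffices to bound the probability that $\rho(\widehat W(S),z)\le1/2$ on a fresh example $z$.

Draw $m+1$ examples. Let $V$ be their solution of least norm, and let $V^{(i)}$ be the solution without example $i$. The constraints have the form $\langle B_{ia},\cdot\rangle\ge1$, for $a\ne y_i$, with $\|B_{ia}\|\le\sqrt2$.

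As in Appendix D, write $V=\sum_{i,a}\alpha_{ia}B_{ia}$, with $\alpha_{ia}\ge0$ supported on at most $(n+1)d$ active constraints. Put $\alpha_i=\sum_a\alpha_{ia}$, so that $\sum_i\alpha_i=\|V\|^2$. We have $\langle V^{(i)},V-V^{(i)}\rangle\ge0$, and $V^{(i)}$ satisfies the constraints of all other examples. Hence
$$\|V-V^{(i)}\|^2\le\langle V,V-V^{(i)}\rangle\le\sqrt2\,\alpha_i\|V-V^{(i)}\|.$$

If $\rho(V^{(i)},z_i)\le1/2$, then (1) gives $\|V-V^{(i)}\|\ge1/(2\sqrt2)$, and so $\alpha_i\ge1/4$. This happens for at most $\min\{(n+1)d,\,4\|V\|^2\}$ indices $i$. By exchangeability, the probability to be bounded is the expected number of such indices divided by $m+1$. ∎

## Appendix F. Future work

Theorem 2 covers the losses $\mathsf L_q$ at every $\ell_2$-regularization strength, and any other method that nearly maximizes the margin. It does not cover every function $\Psi$ allowed by Mao et al. (2024), such as those that vanish near $1$. We leave open whether some such loss, or another regularizer, attains the rate $1/(\gamma^2m)$ of Theorem 4. The tight rates with several experts are also open.
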